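# COMPOSE ONCE, OR NOT AT ALL: REMOVING THE ANCHORS FROM CALIBRATED AMORTIZED COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized composition draws a few expensive anchor samples from a product of generative models and turns them into a cheap sampler. We ask how much the anchors can save. We study *calibrated* products, such as a diffusion prior combined with conditions drawn from the model itself, and we assume exact reference samples and exact density ratios. We prove that an amortizer that is accurate on every partial product can manufacture its own anchors.

Suppose the experts carry $O(d)$ nats of order-two Rényi information in total and $O(\log d)$ each, and all other parameters are polynomial in $d$. Removing the anchors then costs:

- $\mathrm{poly}(d)$ if the amortizer restarts from a random anchor;
- $e^{O(d^{1/3})}$ if it has an agnostic likelihood guarantee;
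- $e^{O(\sqrt{d\log d})}$ if its Hellinger error with $M$ anchors decays as $M^{-1/2}$;
- $e^{O(d/\log d)}$ for any slower polynomial rate.

The last three exponents are optimal when the amortizer is a black box. We also show that such a family can be sampled in subexponential time with anchors if and only if it can be without them. No convexity, smoothness or mixing assumption is used. Without calibration, anchors can save an exponential factor.

## 1 INTRODUCTION

Pretrained diffusion models can be combined at inference time by multiplying their densities. For a reference model $q^{(0)}$ and further constituents $q^{(1)},\dots,q^{(I)}$, a standard target is

$$\pi(x)\propto q^{(0)}(x)\prod_{k=1}^I f_k(x),\qquad f_k=q^{(k)}/q^{(0)}. \tag{1}$$

Consistent samplers for such targets use MCMC, sequential Monte Carlo or replica exchange (Du et al., 2023; Skreta et al., 2025; He et al., 2026). They cannot always be fast. Under cryptographic assumptions, conditioning a diffusion model on typical linear measurements is already intractable (Gupta et al., 2024).

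Anonymous (2027) propose to pay this price only once. Their method, AmCo, obtains $M$ anchors in a first stage and builds a cheap sampler from them in a second. Its analysis is a central limit theorem at a fixed time and position, which leaves open what two-stage methods can achieve in high dimension.

The best outcome would be an exponentially expensive Stage 1 followed by a polynomial Stage 2. This happens for some multimodal targets (Ge et al., 2018; Koehler et al., 2025). Other, specially constructed targets remain hard when samples are supplied (Kearns et al., 1994; Risteski & Vuong, 2026). Neither kind of example settles the matter for a family that one is handed. We therefore ask: **for a given family of compositions, how much easier can sampling be with anchors than without them?**

We answer this for calibrated compositions, in which the next expert favors no point on average. We add the experts in blocks and apply Stage 2 after each block, without showing it the later experts. The next block discards all but an exponentially small fraction of the generated points. Even so, the errors of Stage 2 are not magnified, because they were made before that block was revealed.

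Table 1: Cost of removing the anchors in the regime $\Lambda=O(d)$ and $\ell=O(\log d)$ of Theorem 2. The lower bounds are worst-case over this regime.

| Guarantee of Stage 2 on each partial product | Upper bound | Black-box lower bound |
|---|---|---|
| Polynomial rate, restarts from a random anchor | $\mathrm{poly}(d)$ | |
| Polynomial rate for the excess log-loss | $e^{O(d^{1/3})}$ | $e^{\Omega(d^{1/3})}$ |
| Hellinger error $\mathrm{poly}(d)\,M^{-1/2}$ | $e^{O(\sqrt{d\log d})}$ | $e^{\Omega(\sqrt{d\log d})}$ |
| Any slower polynomial rate | $e^{O(d/\log d)}$ | $e^{\Omega(d/\log d)}$ |

The paper contributes the following.

- We prove the bounds of Table 1 (Theorems 2 and 4).
- We show that, for calibrated families carrying $O(d)$ information, subexponential sampling of all partial products is equivalent with and without anchors (Theorem 3).
- We derive a polynomial sampler for calibrated products with few slow modes at every level, with no warm start and no lower bound on the mode weights. We also transfer exponential hardness to learning from samples for inverse problems, spin glasses and one-way functions (Section 4).

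These results limit superpolynomial savings, so they do not conflict with the speedups measured for AmCo. They also do not cover an arbitrary fixed pair of experts, or guidance scales above one in general. Proposition 5 shows that some such restriction is necessary.

## 2 Background and Problem Setup

We write $\mu(f)=\int f\,d\mu$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the standard inequalities

$$\tfrac12H^2\le \mathrm{TV}\le H,\qquad H^2\le\chi^2,\qquad H^2(\mu^{\otimes M},\nu^{\otimes M})\le MH^2(\mu,\nu). \tag{2}$$

All spaces are standard Borel, and arithmetic is exact.

### 2.1 Calibrated Compositions

An *instance* is a random sequence $\omega=(\omega_0,\dots,\omega_I)$. The entry $\omega_0$ determines a reference law $\pi_0$ on a space $\mathcal X$, from which we can sample. The prefix $\omega_{\le k}$ determines an expert $f_k:\mathcal X\to[0,\infty)$, which we can evaluate. The *partial products* and their ratios are

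$$\pi_k=\frac{f_1\cdots f_k}{Z_k}\,\pi_0,\qquad \rho_{j,k}=\frac{Z_j}{Z_k}\,f_{j+1}\cdots f_k\quad(j\le k).$$

The normalizers $Z_k\in(0,\infty)$ are unknown. Thus $\pi_k=\rho_{j,k}\pi_j$, and the target is $\pi_I$.

**Assumption A (calibration).** For every $k$, every history $\omega_{<k}$ and every $x$, we have $\mathbb E[\rho_{k-1,k}(x)\mid\omega_{<k}]\le1$.

**Assumption B (information).** For all $j\le k$, we have $\mathbb E\,\pi_j(\rho_{j,k}^2)\le e^{\lambda(k-j)}$. We put $\Lambda=\lambda I$.

Under Assumption B, importance sampling from $\pi_0$ succeeds with about $e^\Lambda$ proposals.

**Example 1 (conditions drawn from the model).** Draw $X\sim\pi_0$, then draw $y_k$ from a likelihood $p_k(\cdot\mid X,y_{<k})$. Set $\omega_k=y_k$ and $f_k(x)=p_k(y_k\mid x,y_{<k})$. For conditionally independent $y_k$, this is (1) with $q^{(k)}=q^{(0)}(\cdot\mid y_k)$.

Let $p(z\mid x)$ be the likelihood of the block $z=(y_{j+1},\dots,y_k)$ given the past. The block has conditional density $\bar p(z)=\int p(z\mid x)\,\pi_j(dx)$, and $\rho_{j,k}(x)=p(z\mid x)/\bar p(z)$. Assumption A follows, and

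$$\mathbb E[\pi_j(\rho_{j,k}^2)\mid\omega_{\le j}]=\iint\frac{p(z\mid x)^2}{\bar p(z)}\,dz\,\pi_j(dx). \tag{3}$$

If each $y_k$ takes at most $A$ values, then $p\le1$, and Assumption B holds with $\lambda=\log A$.

**Example 2 (one Gaussian observation).** Let $y_t=t\phi(X)+B_t$, where $B$ is a Brownian motion and $\phi(\operatorname{supp}\pi_0)$ has diameter $D$. We observe $y_T$. Given $y_T$, the earlier path is a Brownian bridge that does not depend on $X$, so we can simulate it.

Its $I$ equal increments form an instance of Example 1. The partial products are the same inference problem at higher noise. Applying Jensen's inequality to $1/\bar p$ in (3) gives Assumption B with $\Lambda=TD^2$.

### 2.2 Amortizers

An *amortizer* is any Stage 2. It receives a level $k$, access to $\omega_{\le k}$, and a list of $M$ points. On every such input it returns a sampler, whose law given the stored state we call $\hat\pi$. It may train a network, or it may keep the anchors and call the constituent models.

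Fix $P\ge1$, $a>0$ and $\eta\ge0$. Each guarantee below must hold for all $1\le k<I$ and all $M\ge P$, on an event $G_k$ that is determined by $\omega_{\le k}$ and has probability at least $1-\eta$. The expectations are over the anchors and the amortizer's coins.

**Rate guarantee.** For i.i.d. anchors from $\pi_k$,

$$\mathbb E\,H^2(\hat\pi,\pi_k)\le(P/M)^{1/a}. \tag{4}$$

Nothing is promised for other inputs. By (2), any learner that reaches expected total variation error $\varepsilon$ from $\mathrm{poly}(d,1/\varepsilon)$ samples satisfies (4) with $P=\mathrm{poly}(d)$ and a constant $a$. The case $a=1$ is the distributional analogue of the $M^{-1/2}$ rate in Anonymous (2027).

We say that the amortizer *restarts* if $\hat\pi=\frac1M\sum_mK_k(x^{[m]},\cdot)$ for a Markov kernel $K_k$ determined by $\omega_{\le k}$. Examples are running MCMC from a random anchor, and noising an anchor and then denoising it with one constituent.

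**Likelihood guarantee.** The densities of $\hat\pi$ and $\pi_0$ can be evaluated up to constants. For every law $\nu\le2\pi_k$ and i.i.d. anchors from $\nu$,

$$\mathbb E\,\mathrm{KL}(\nu\|\hat\pi)\le \mathrm{KL}(\nu\|\pi_k)+(P/M)^{1/a}. \tag{5}$$

In words, the test log-loss of $\hat\pi$ is almost as small as that of the true target. This is the usual form of guarantee for maximum likelihood over a class that contains the target.

## 3 Self-Anchored Composition

### 3.1 Stage 1: Anchors by Resampling

Choose levels $0=k_0\le k_1\le\dots\le k_R$ with gaps at most $b$. Round $r$ starts from a sampler $\hat\pi^{(r-1)}$ for the previous level. To make one anchor, it draws $n_r$ points and keeps one with probability proportional to

$$w_r=f_{k_{r-1}+1}\cdots f_{k_r}. \tag{6}$$

If all the weights vanish, it keeps the first point. Under the likelihood guarantee we instead use

$$w_r=\pi_0f_1\cdots f_{k_r}/\hat\pi^{(r-1)}. \tag{7}$$

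### 3.2 Stage 2: Withholding the Later Experts

The amortizer receives the new anchors and only the first $k_r$ experts.

**Algorithm 1** Self-anchored composition

1. Set $\hat\pi^{(0)}=\pi_0$.
2. For $r=1,\dots,R$:
   - *Stage 1.* Make $M_r$ anchors from $\hat\pi^{(r-1)}$, using a fresh batch of $n_r$ proposals for each.
   - *Stage 2.* If $r<R$, run the amortizer on these anchors at level $k_r$ to obtain $\hat\pi^{(r)}$.
3. Return the $N=M_R$ anchors of the last round.

Let $\mathcal L_\omega$ be the joint law of the output given the instance. The *work* is $W=\sum_rM_rn_r$. It bounds the number of draws, the number of amortizer calls and the length of every anchor list. If the amortizer builds and runs its sampler in time $\mathrm{poly}(P,M)$, then Algorithm 1 uses $\mathrm{poly}(P,I,W)$ operations and model calls.

### 3.3 Finite-Cache Error Analysis

**Theorem 1 (Error propagation).** *Suppose Assumptions A and B hold, and use the weights (6). For $1\le r<R$, suppose that $M_r$ exact anchors give $\mathbb E H^2(\hat\pi,\pi_{k_r})\le\varepsilon_r$ on an event $E_r$ determined by $\omega_{\le k_r}$. Put $\varepsilon_0=0$ and $E=\bigcap_rE_r$. Then*

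$$\mathbb E\big[\mathbf 1_E\,\mathrm{TV}(\mathcal L_\omega,\pi_{k_R}^{\otimes N})\big]\le\sum_{r=1}^R\sqrt{M_r\Big(40\,\varepsilon_{r-1}+\frac{128\,e^{\lambda b}}{n_r}\Big)}. \tag{8}$$

The selection factor $e^{\lambda b}$ does not multiply $\varepsilon_{r-1}$. A sampler built from few anchors can therefore supply exponentially many proposals, since only the survivors must be accurate. The price is that a weak amortizer needs a larger population in each earlier round.

### 3.4 Compositional Cost

Balancing the number of rounds against the block size gives the main result.

**Theorem 2 (Cost of removing the anchors).** *Suppose Assumptions A and B hold. Let $N\ge1$, $\delta\in(0,1)$ and $\ell=\lambda+\log(2PNI/\delta)$. In each case below, Algorithm 1 can be tuned so that*

$$\mathbb E\,\mathrm{TV}(\mathcal L_\omega,\pi_I^{\otimes N})\le\delta+2NI\eta$$

*with the stated work. The constant $C$ depends only on $a$.*

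1. *If (4) holds, and the amortizer restarts or $a<1$, then $\log W\le C\ell$.*
2. *If the likelihood guarantee holds, then $\log W\le C(\ell+\Lambda^{1/3})$.*
3. *If (4) holds with $a=1$, then $\log W\le C(\ell+\sqrt{\Lambda\ell})$.*
4. *If (4) holds with $a>1$, then $\log W\le C\big(\ell+\Lambda/\log(2+\Lambda/\ell)\big)$.*

The $N$ outputs are jointly close to independent target samples. They can therefore replace the base composition method in Stage 1.

The next statement needs no polynomial rate. Consider random targets indexed by $d$. Call them *subexponential with anchors* if, for every $c>0$, there are $c'>0$ and an amortizer with the following properties for all large $d$:

- it uses at most $e^{cd}$ anchors, and time at most $e^{cd}$ for building the sampler and for each draw;
- with exact anchors, its expected total variation error is at most $e^{-c'd}$, outside a set of instances of probability $o(1)$.

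Call them *subexponential without anchors* if the same holds with no anchors. For a family of compositions, we require this uniformly over all partial products.

**Theorem 3 (Equivalence).** *Consider a family satisfying Assumptions A and B with $\Lambda=O(d)$ and $\lambda=o(d)$. Suppose that drawing from $\pi_0$ and evaluating all experts at a point take time $e^{o(d)}$. Then the family is subexponential with anchors if and only if it is subexponential without anchors.*

### 3.5 Optimality

A *black-box* algorithm accesses the reference, the experts and the amortizer only through calls. Its cost is the number of points that it draws or names, including those in anchor lists and its output.

**Theorem 4 (The three exponents are optimal).** *Fix $a\ge1$. There is $c>0$ such that the following holds for all large $I$ and all $P\in[I,2^I]$. In each of cases 2–4 of Theorem 2 that applies to $a$, there are a calibrated composition with $\lambda=\log2$ and an amortizer with that guarantee and $\eta=0$. For these, every black-box algorithm of cost at most $Q$ that samples $\pi_I$ with expected total variation error at most $1/10$ satisfies, respectively,*

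$$\log Q\ge cI^{1/3},\qquad \log Q\ge c\sqrt{I\log P},\qquad \log Q\ge \frac{cI}{\log(2+I/\log P)}.$$

These bounds match Theorem 2 up to constants in the exponent. In case 2, the match requires $\log P=O(I^{1/3})$. The amortizer in the proof drops slightly more of the tail than its anchors missed.

**Proposition 5 (Calibration cannot be dropped).** *There is a composition satisfying Assumption B with $\lambda=\log4$ that has a restarting amortizer with $P=a=1$, $\eta=0$ and $O(1)$ expected expert calls per draw. Sampling it without anchors to expected total variation error $1/10$ takes $\Omega(2^I)$ expert calls.*

Appendix A contains the proofs.

## 4 Applications

### 4.1 Multimodal Posteriors

**Corollary 6.** *Let $\mathcal X$ be finite, and suppose Assumptions A and B hold. Suppose that for each $\pi_k$ we can run a reversible chain, determined by $\omega_{\le k}$, with nonnegative spectrum and at most $J$ eigenvalues above $1-\gamma$. Then $\pi_I$ can be sampled to expected total variation error $\delta$ using $\mathrm{poly}(J,I,e^\lambda,1/\delta)\,\lceil\gamma^{-1}\log|\mathcal X|\rceil$ chain steps and model calls.*

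The chains may mix exponentially slowly. Their modes may split, merge or have arbitrarily small weights. Koehler et al. (2025) sample under this kind of spectral condition when target samples are supplied. For calibrated products that satisfy it at every level, the samples are unnecessary.

### 4.2 Inverse Problems and Spin Glasses

**Corollary 7.** *In Example 2, let $T$ be fixed and $D^2=O(d)$, and suppose that drawing from $\pi_0$ and evaluating $\phi$ take time $e^{o(d)}$. Assume that for each fixed $t\in(0,T)$, the posterior given $y_t$ is subexponential with anchors. Then, for every $c>0$, the posterior given $y_T$ can be sampled without anchors in time $e^{cd}$ with expected total variation error $o(1)$.*

The choice $\phi(x)=Ax$ gives linear inverse problems with a diffusion prior. The argument also reaches random experts with no planted signal. The Ising $p$-spin measure on $\{\pm1\}^d$ is

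$$\mu_\beta(x)\propto\exp\big(\beta d^{-(p-1)/2}\langle \mathbf J,x^{\otimes p}\rangle\big),$$

where $\mathbf J$ is a known tensor with i.i.d. standard Gaussian entries.

**Corollary 8.** *Fix $p\ge3$ and $\beta<1/\sqrt2$. Suppose $\mu_{\beta'}$ is subexponential with anchors for each fixed $\beta'\in(0,\beta)$. Then, for every $c>0$, $\mu_\beta$ can be sampled without anchors in time $e^{cd}$ with expected total variation error $o(1)$.*

In this range, exact training data cannot postpone the onset of exponential hardness, whatever generative model is used. For large $p$, the range includes part of the shattered phase (El Alaoui, 2024).

### 4.3 One-Way Functions

**Corollary 9.** *Let $h:\{0,1\}^d\to\{0,1\}^{O(d)}$ be computable in polynomial time, and let $y=h(X)$ for uniform $X$. Suppose that, for some $c>0$, no algorithm of time $e^{cd}$ finds a preimage of $y$ with probability at least $1/2$ for all large $d$. Then the family of uniform laws on the sets $\{x:h(x)_{\le k}=y_{\le k}\}$ is not subexponential with anchors.*

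This example shows why partial products must appear in our hypotheses. If $h$ is injective, a single anchor solves the last level, so the difficulty lies at an intermediate one.

## 5 Related Works

**Sampling with and without data.** Kearns et al. (1994) formalized learning a generator and proved cryptographic hardness. Risteski & Vuong (2026) construct Ising models that are hard to sample even when both samples and parameters are given. These results design hard targets, whereas Theorem 3 transfers hardness within a given family. Gupta et al. (2024) and Xun & Price (2026) give lower bounds for producing one sample, and Zou & Wang (2026) allow free draws from a warm start. Axelrod et al. (2020) study the statistical problem of enlarging a sample.

**Sequential samplers.** Algorithm 1 follows a familiar template. Chopin (2002) adds observations sequentially, and McNaughton et al. (2020) retrain a generator along a temperature path. Ciarella et al. (2023) observe that learned samplers fail on hard random models, and Ghio et al. (2024) analyze particular architectures by methods of statistical physics. Multimodal guarantees for sequential Monte Carlo depend on the smallest mode weight (Lee & Santana-Gijzen, 2024). To our knowledge, the analysis for an arbitrary amortizer, the resulting exponents and their optimality are new.

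**Sources of the techniques.** Assumption A is the martingale property of localization schemes (Chen & Eldan, 2022), relaxed to an inequality. Boyen & Koller (1998) used the fact that typical observations do not increase the expected error of an approximate filter. A Hellinger version appears in Foster et al. (2021). Bounds on uncovered mass in terms of relative entropy are standard in rejection sampling (Block & Polyanskiy, 2023).

Feeding a learner its own output along a self-reduction goes back to Impagliazzo & Wigderson (2001), and Albrecht et al. (2026) use a related bootstrap for short lattice vectors. Our balance of depth against block size resembles those of Blum et al. (2003) and Wagner (2002). The lower bound is modeled on the loss of tails under recursive training (Shumailov et al., 2024).

## 6 Conclusion

For calibrated compositions, a Stage 2 that learns every partial product at a polynomial rate can replace Stage 1 at a cost subexponential in the experts' information. The cost is polynomial for restart methods, and we determined its black-box exponent for three broader guarantees. Our analysis assumes exact density ratios, and our lower bounds use an artificial amortizer. Whether a natural family attains one of the intermediate exponents remains open.

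## A PROOFS

### A.1 One Resampling Step

Let $\mu$ be a finite nonnegative measure determined by $\omega_{\le j}$ and by randomness independent of $\omega$. The ratio $\rho_{j,k}$ is the product of the one-step ratios. Assumption A, the tower property and Tonelli's theorem therefore give

$$\mathbb E\,\mu(\rho_{j,k})\le\mathbb E\,\mu(\mathcal X). \tag{9}$$

Assumption B and Markov's inequality give

$$\mathbb E\,\pi_k(\rho_{j,k}>u)\le e^{\lambda(k-j)}/u. \tag{10}$$

**Lemma 10.** *Let $\pi$, $\hat\pi$ and $\pi'=\rho\pi$ be probability measures. Let $\nu$ be the law of a point chosen from $n$ independent draws of $\hat\pi$ with probability proportional to $\rho$. Put $m=\hat\pi(\rho)$ and $\mathcal E=\int\rho\,(\sqrt{d\hat\pi}-\sqrt{d\pi})^2$. Then, with $0/0=0$,*

$$\nu\ge\frac{\rho}{m+\rho/n}\,\hat\pi,\qquad H^2(\nu,\pi')\le40\,\mathcal E+\frac{128\,\pi(\rho^2)}n. \tag{11}$$

*Proof.* By symmetry and Jensen's inequality in $X_2,\dots,X_n$,

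$$\nu(A)\ge n\,\mathbb E\frac{\mathbf 1_A(X_1)\rho(X_1)}{\sum_i\rho(X_i)}\ge\int_A\frac{n\rho}{\rho+(n-1)m}\,d\hat\pi.$$

This implies the first bound.

The second bound is trivial if $\mathcal E>1/4$, so assume otherwise. In $L^2$, the function $\sqrt{\rho\hat\pi}$ is at distance $\sqrt{\mathcal E}$ from the unit vector $\sqrt{\pi'}$. Hence $|\sqrt m-1|\le\sqrt{\mathcal E}$ and $m\ge1/4$. It follows that $\bar\nu=\rho\hat\pi/m$ satisfies $H^2(\bar\nu,\pi')\le4\mathcal E$. Moreover,

$$\bar\nu\le4\rho\hat\pi\le8\rho\pi+8\rho(\sqrt{\hat\pi}-\sqrt\pi)^2.$$

The first bound now yields

$$\mathrm{TV}(\nu,\bar\nu)\le\int\min(1,4\rho/n)\,d\bar\nu\le32\,\pi(\rho^2)/n+8\mathcal E.$$

Finally, $H^2(\nu,\pi')\le4\,\mathrm{TV}(\nu,\bar\nu)+2H^2(\bar\nu,\pi')$. □

### A.2 General Amortizers

**Proof of Theorem 1.** Fix $\omega$. Let $\mu_r$ be the law of the anchors of round $r$, and let $\Pi_r=\pi_{k_r}^{\otimes M_r}$. Let $T_r$ be the Markov kernel that takes the anchors of round $r-1$ to those of round $r$. The first kernel ignores its input. By data processing,

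$$\mathrm{TV}(\mu_r,\Pi_r)\le\mathrm{TV}(\mu_{r-1},\Pi_{r-1})+\mathrm{TV}(\Pi_{r-1}T_r,\Pi_r),$$

where the first term on the right is absent for $r=1$.

In the last term, the amortizer receives exact anchors. Call its output $\hat\pi$. Apply Lemma 10 with $\pi=\pi_{k_{r-1}}$ and $\rho=\rho_{k_{r-1},k_r}$. Given $\hat\pi$, the new anchors are i.i.d. from $\nu$. By convexity and (2), the last term is at most the average of $\sqrt{M_rH^2(\nu,\pi_{k_r})}$ over $\hat\pi$.

Take $E_0$ to be the sure event, and apply (9) to the measure $\mathbf 1_{E_{r-1}}(\sqrt{\hat\pi}-\sqrt\pi)^2$. This gives $\mathbb E[\mathbf 1_{E_{r-1}}\mathcal E]\le\varepsilon_{r-1}$. Assumption B gives $\mathbb E\,\pi(\rho^2)\le e^{\lambda b}$. Multiply the recursion by $\mathbf 1_E\le\mathbf 1_{E_{r-1}}$, sum over $r$, and use Jensen's inequality. □

**Proof of Theorem 2, for $a<1$ and cases 3 and 4.** For $1\le R\le I$, put $k_r=\lceil rI/R\rceil$, $b=\lceil I/R\rceil$ and $\kappa=256R^2/\delta^2$. Choose

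$$M_R=N,\qquad M_{r-1}=\lceil P(\kappa M_r)^a\rceil,\qquad n_r=\lceil\kappa M_re^{\lambda b}\rceil.$$

Then $M_r\varepsilon_{r-1}\le1/\kappa$, so each term of (8) is at most $\delta/R$. The exceptional instances contribute at most $R\eta$.

The recursion gives $\log M_{r-1}\le C\ell+a\log M_r$. Also $\lambda b\le\lambda+\Lambda/R$. Therefore

$$\log W\le C\ell\,(1+a+\dots+a^{R-1})+\Lambda/R.$$

Let $v=\Lambda/\ell$, which is at most $I$.

- For $a<1$, take $R=I$.
- For $a=1$, take $R=\max(1,\lceil\sqrt v\rceil)$.
- For $a>1$, take $R=\min(I,\lceil\frac12\log_a(2+v)\rceil)$. The first term is at most $C\ell\sqrt{2+v}\le C'\ell(1+v/\log(2+v))$. The second is at most $\lambda+C\Lambda/\log(2+v)$.

These choices give the stated bounds. □

**Proof of Theorem 3.** An amortizer may ignore its anchors, which proves one direction.

For the other, fix $c>0$ and a level $k$. Choose a constant $R$ such that the levels $k_r=\lceil rk/R\rceil$ satisfy $\lambda b\le cd/5$ for large $d$. The choice can be made independently of $k$.

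Set $c_1=c/5$. Given $c_r$, take an amortizer with budget $e^{c_rd}$ and error $e^{-c_r'd}$. We may assume $c_r'\le c_r$. Set $c_{r+1}=c'_r/2$. Run Algorithm 1 with the $r$th amortizer in round $r$, with $N=1$ and $n_r=\lceil e^{3cd/5}\rceil$. By (2),

$$M_r\varepsilon_{r-1}\le2e^{-c_rd},\qquad M_re^{\lambda b}/n_r\le e^{-cd/5}.$$

Thus (8) is at most $e^{-c''d}$ for some $c''>0$. By Markov's inequality, the error is at most $e^{-c''d/2}$ outside a set of instances of probability $R\cdot o(1)+e^{-c''d/2}=o(1)$. The time is $e^{cd+o(d)}$, and $c$ was arbitrary. □

### A.3 Restarting Amortizers

We prove the remaining part of case 1. Renormalizing could double the error in every round, so we track unnormalized measures. Write $\|\cdot\|$ for the total mass norm of a signed measure.

**Lemma 11.** *Suppose that restarting with kernel $K$ from $M$ exact anchors has expected total variation error at most $\varepsilon$ for $\pi$. Let $\hat\pi$ be the sampler obtained from $M$ i.i.d. anchors of an arbitrary law $\nu$. Then, for every $c>0$,*

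$$\mathbb E\|(\pi-c\hat\pi)_+\|\le\|(\pi-c\nu)_+\|+2\varepsilon+2\max(c,1)(4\varepsilon+M^{-1/2}).$$

*Proof.* Write $K_x=K(x,\cdot)$. Jensen's inequality gives $\|\pi K-\pi\|\le2\varepsilon$.

Let $x'_m,x''_m$ be i.i.d. from $\pi$, and let $\sigma_m$ be independent uniform signs. Centering at $\pi K$, Jensen's inequality and symmetry give

$$\mathbb E\Big\|\frac1M\sum_m\sigma_mK_{x'_m}\Big\|\le\mathbb E\Big\|\frac1M\sum_m(K_{x'_m}-K_{x''_m})\Big\|+M^{-1/2}\le4\varepsilon+M^{-1/2}. \tag{12}$$

Let $\mu=\min(\pi,c\nu)$ and $\varphi=d\mu/d\nu\le c$. For the actual anchors $x_m$, set $\hat\mu=\frac1M\sum_m\varphi(x_m)K_{x_m}$. Then $\hat\mu\le c\hat\pi$, so

$$\|(\pi-c\hat\pi)_+\|\le\|\pi-\pi K\|+\|(\pi-\mu)K\|+\|\mu K-\hat\mu\|.$$

The middle term equals $\|(\pi-c\nu)_+\|$.

For the last term, put $\bar c=\max(c,1)$ and draw $\xi_m\sim\mathrm{Bernoulli}(\varphi(x_m)/\bar c)$. By Jensen's inequality and symmetrization,

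$$\mathbb E\|\hat\mu-\mu K\|\le2\bar c\;\mathbb E\Big\|\frac1M\sum_m\sigma_m\xi_mK_{x_m}\Big\|.$$

We have $\Pr(\xi_m=1,\,x_m\in\cdot)=\mu/\bar c\le\pi$. Hence $\xi_mK_{x_m}$ has the law of $\xi'_mK_{x'_m}$ for a suitable $\{0,1\}$-valued $\xi'_m$. Deleting terms from a sum with independent signs cannot increase its expected norm. Thus (12) applies. □

**Proof of Theorem 2 for restarting amortizers.** Use $R=I$, $k_r=r$, $M_r=M$ for $r<I$, and $n_r=n=\lceil e^\lambda M\rceil$. Put $\theta=M^{-1/2}$ and $\varepsilon=(P/M)^{1/(2a)}$. Take $M\ge P$ large enough that $I\theta\le1/2$.

Let $\nu_k$ be the law of one anchor of round $k$, given $\omega_{\le k}$ and the earlier rounds. Define

$$c_0=1,\qquad c_{k+1}=c_k\big(\hat\pi^{(k)}(\rho_{k,k+1})+\theta\big),\qquad D_k=\|(\pi_k-c_k\nu_k)_+\|.$$

By (9), $\mathbb Ec_k\le(1+\theta)^k\le1+2I\theta\le2$.

Write $\rho=\rho_{k,k+1}$. The first bound in (11) gives $c_{k+1}\nu_{k+1}\ge c_k\rho\,\mathbf 1\{\rho\le n\theta\}\,\hat\pi^{(k)}$. Therefore

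$$D_{k+1}\le\int\rho\,d(\pi_k-c_k\hat\pi^{(k)})_++\pi_{k+1}(\rho>n\theta).$$

By (9) and (10),

$$\mathbb ED_{k+1}\le\mathbb E\|(\pi_k-c_k\hat\pi^{(k)})_+\|+\theta.$$

The norm is zero for $k=0$. For $k\ge1$, use Lemma 11 on $G_k$ and bound the norm by one elsewhere. Since $\mathbb E\max(c_k,1)\le3$,

$$\mathbb ED_{k+1}\le\mathbb ED_k+26\varepsilon+7\theta+\eta.$$

Finally, $|c_I-1|\le\|c_I\nu_I-\pi_I\|$, so

$$\mathrm{TV}(\nu_I,\pi_I)\le\|c_I\nu_I-\pi_I\|=2D_I+c_I-1.$$

The outputs are conditionally i.i.d. from $\nu_I$. Their expected joint error is thus at most $NI(52\varepsilon+16\theta+2\eta)$. It suffices to take $M=\lceil P(68NI/\delta)^{2\max(a,1)}\rceil$, which gives $\log W\le C\ell$. □

### A.4 Likelihood-Based Amortizers

For $s>0$, the function $t\log t-t+1$ is nonnegative and convex, with slope $s$ at $t=e^s$. It is therefore at least $s(t-e^s)_+$. Taking $t=\nu/\hat\pi$ and integrating against $\hat\pi$ gives

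$$\int(\nu-e^s\hat\pi)_+\le\mathrm{KL}(\nu\|\hat\pi)/s. \tag{13}$$

This bound will let the uncovered mass grow by only a factor $1+2/s$ per round.

**Proof of Theorem 2, case 2.** Set $s=\max(1,\Lambda^{1/3})$ and $R=\min(I,\lceil s^2\rceil)$. Take $k_r=\lceil rI/R\rceil$ and $b=\lceil I/R\rceil$, so that $\lambda b\le\lambda+s$. Define

$$\varepsilon=\frac{\delta e^{-4s}}{13NR},\qquad M=\max(N,\lceil P\varepsilon^{-a}\rceil),\qquad u=\frac{e^{\lambda b}}\varepsilon,\qquad B=e^su,\qquad n=\Big\lceil\frac{BM}{\varepsilon^3}\Big\rceil.$$

Use the weights (7), with $n_r=n$ and with $M_r=M$ for $r<R$. Then $\log W\le C(\ell+s)$, as required.

*An idealized run.* At the start of round $r$, define

$$\Delta_r=2\varepsilon+\int(\pi_{k_r}-B\hat\pi^{(r-1)})_+.$$

Stop if $\Delta_r>1/2$, or if $r<R$ and $G_{k_r}$ fails. After stopping, keep $\Delta$ constant.

Otherwise let $w=\pi_{k_r}/\hat\pi^{(r-1)}$, which is proportional to (7). Under the proposal, $\min(w,B)$ has mean $1-\Delta_r+2\varepsilon$ and variance at most $B$. By Chebyshev's inequality, the average of $w$ over a batch is at least $1-\Delta_r+\varepsilon$, except with probability $\varepsilon/M$.

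The idealized run conditions every batch on this event. It can be coupled to agree with the real run until it stops, except with probability $R\varepsilon$. Its anchors are conditionally i.i.d. from a law $\nu_r$ satisfying

$$\nu_r(A)\le\frac{\mathbb E\sum_{i\le n}\mathbf 1_A(X_i)w(X_i)}{(1-\varepsilon)\,n\,(1-\Delta_r+\varepsilon)}\le\frac{\pi_{k_r}(A)}{1-\Delta_r}, \tag{14}$$

where the $X_i$ are unconditioned proposals. Its state after round $r$ depends only on $\omega_{\le k_r}$ and independent randomness, so (9) applies.

*The recursion.* Suppose the run has not stopped in round $r<R$. By (14), $\nu_r\le2\pi_{k_r}$ and $\mathrm{KL}(\nu_r\|\pi_{k_r})\le2\Delta_r$. Moreover, $\pi_{k_r}-(1-\Delta_r)\nu_r$ is a nonnegative measure of mass $\Delta_r$.

Let $\mu_r=(\pi_{k_r}-e^s\hat\pi^{(r)})_+$. By (13) and (5), the conditional expectation of its mass is at most $\Delta_r+(2\Delta_r+\varepsilon)/s$. With $\rho=\rho_{k_r,k_{r+1}}$,

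$$\Delta_{r+1}\le2\varepsilon+\mu_r(\rho)+\pi_{k_{r+1}}(\rho>u).$$

Equations (9) and (10) now give

$$\mathbb E\Delta_{r+1}\le(1+2/s)\,\mathbb E\Delta_r+4\varepsilon.$$

This also holds when stopped runs are included. Since $\hat\pi^{(0)}=\pi_0$, (10) gives $\mathbb E\Delta_1\le3\varepsilon$. Using $R\le2s^2$, we obtain $\mathbb E\Delta_R\le4\varepsilon Re^{4s}$.

*The output.* The run stops with probability at most $2\mathbb E\Delta_R+R\eta$. If it does not stop, (14) bounds the joint error of the outputs by $N\Delta_R$. The total expected error is at most

$$R\varepsilon+(N+2)\,\mathbb E\Delta_R+R\eta\le\delta+R\eta.\qquad\square$$

### A.5 Lower Bounds

**Proof of Theorem 4.** Let $g\ge3$ be an integer chosen below, and put $\tau=2^{-g}$. Define

$$\psi(t)=\begin{cases}\big(1+\frac1{10g}\big)t&\text{in case 2},\\[2pt] \frac12(Pt)^{1/a}&\text{in cases 3 and 4}.\end{cases}$$

Set $p_0=\tau$ and $p_j=\min(1/4,\psi(p_{j-1}))$. Let $J$ be the first index with $p_J=1/4$. For large $I$ we have $P\ge4^a$, so the sequence is strictly increasing up to $J$.

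We choose $g$ so that $(J+1)g\le I$.

- In case 2, $J\le10g^2$. Take $g=\lfloor(I/11)^{1/3}\rfloor$.
- In case 3, $J\le1+g/\log_2(P/2)$. Take $g=\lfloor c_0\sqrt{I\log P}\rfloor$ for a small constant $c_0$.
- In case 4, each uncapped step divides $\log(1/p_j)$ by at least $a$. The cap is reached one step after $p_j\ge1/P$. Thus $J\le2+\log_a(1+g/\log_2P)$. Take $g=\lfloor c_0I/\log(2+I/\log P)\rfloor$, with $c_0$ small in terms of $a$.

*The composition.* A point is a pair $(u,v)$, with *type* $u\in\{0,\dots,J+1\}$ and $v\in\{0,1\}^I$. Under $\pi_0$ the coordinates are independent, $v$ is uniform, and $\Pr(u\le j)=p_j$ for $j\le J$.

The entry $\omega_0$ holds independent uniform permutations $\sigma_u$ of $\{0,1\}^I$. The *label* of $(u,v)$ is $\sigma_u(v)$. Let $y$ be an independent uniform string, set $\omega_k=y_k$, and let $f_k$ indicate that the $k$th label bit equals $y_k$. Then $Z_k=2^{-k}$, and Assumptions A and B hold with $\lambda=\log2$.

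For a bit string $z$, let $\pi_z$ be $\pi_0$ conditioned on the label starting with $z$. The type has the same law under every $\pi_z$.

*The amortizer.* We allow calls with any prefix $z$, including those that disagree with $y$. Let $u_*$ be the smallest type among the anchors whose label starts with $z$, with $u_*=J+1$ if there are none. Put $j=\min(u_*,J)$, and return

$$\hat\pi=\begin{cases}\pi_z&\text{if } j=0,\\ (1-\tau)\,\pi_z(\cdot\mid u>j)+\tau\pi_z&\text{if } j\ge1.\end{cases}$$

*The rate guarantee.* Generate the types of exact anchors from i.i.d. uniform variables $U_m$, using the thresholds $p_j$. Let $U_*=\min_mU_m$. If $j\ge1$, then $U_*\ge p_{j-1}$, so

$$H^2(\hat\pi,\pi_z)\le2p_j\le2\psi(U_*).$$

If $j=0$, the error is zero. In cases 3 and 4, $\psi$ is concave and increasing, and $\mathbb EU_*\le1/M$. Hence $\mathbb EH^2\le2\psi(1/M)=(P/M)^{1/a}$.

*The likelihood guarantee.* Let the anchors come from $\nu\le2\pi_z$. If $j=0$, the excess log-loss is zero, so suppose $j\ge1$. The ratio $\hat\pi/\pi_z$ equals $\tau$ on $\{u\le j\}$ and is at least $1+p_j/2$ elsewhere. Since $\nu(u>j)\ge1/2$,

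$$\mathrm{KL}(\nu\|\hat\pi)-\mathrm{KL}(\nu\|\pi_z)\le g\,\nu(u\le j)-p_j/5.$$

In case 2 we also have

$$\nu(u\le j)\le\nu(u<u_*)+2(p_j-p_{j-1})\le\nu(u<u_*)+\frac{p_j}{5g}.$$

By exchangeability, $\mathbb E\,\nu(u<u_*)\le1/(M+1)$. The expected excess is therefore at most $g/M$, and $g/M\le(P/M)^{1/a}$ for $M\ge P$.

*Hardness.* Call a point *special* if its type satisfies $u\le J$ and its label agrees with $y$ on the first $(u+1)g$ bits. Under $\pi_I$, a point is special with probability $1/4$.

Consider an algorithm of cost $Q\le2^g/20$. Give it $y$ and the full label of every point it handles. This answers all expert and density queries, and it can simulate reference draws by naming points. Given the history, the unrevealed parts of the permutations remain uniform.

Suppose no special point has appeared so far. A newly named point is special with probability at most $2^{I-g}/(2^I-Q)\le2\tau$.

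Now consider a draw from the amortizer. It has type at most $j$ with probability at most $\tau$. If $j=J$, no other draw can be special. If $j<J$, some anchor has type $j$ and a label starting with $z$, and that anchor is not special.

A special draw of type above $j$ must match $y$ on the first $(j+2)g$ bits. This is impossible when $|z|\ge(j+1)g$, because the anchor would then be special. When $|z|<(j+1)g$, it requires at least $g$ fresh uniform bits to match, which has probability at most $\tau$.

Each handled point is thus the first special one with probability at most $2\tau$. The output is special with probability at most $2\tau Q\le1/10$. The expected total variation error is at least $1/4-1/10>1/10$. Hence any successful algorithm has $Q>2^g/20$, which proves all three bounds. □

**Proof of Proposition 5.** Let $\pi_0$ be uniform on $\{0,1\}^I$, and let $\omega_0$ hide a uniform point $x^*$. Every expert is $f_k=1+3\cdot\mathbf 1\{x=x^*\}$. Since $\rho_{j,k}\le4^{k-j}$, Assumption B holds.

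Let the kernel fix $x^*$ and send every other point to a uniform point different from $x^*$. It can be run with $O(1)$ expected expert calls. The resulting sampler errs only in its empirical estimate of $\pi_k(x^*)$, so $\mathbb EH^2\le\mathbb E\chi^2=1/M$.

On the other hand, $\pi_I(x^*)\ge1-2^{-I}$. An algorithm making $Q$ expert calls without anchors outputs $x^*$ with probability at most $(Q+1)2^{-I}$. □

### A.6 Proofs of the Applications

**Proof of Corollary 6.** Let $K$ be $\lceil\gamma^{-1}\log|\mathcal X|\rceil$ steps of the chain for $\pi_k$. On $L^2(\pi_k)$ we have $\operatorname{tr}K^2\le J+1$. For exact anchors, independence and reversibility give

$$\mathbb E\,\chi^2(\hat\pi\|\pi_k)=\frac1M\Big(\sum_{x,x'}\frac{\pi_k(x)K(x,x')^2}{\pi_k(x')}-1\Big)=\frac{\operatorname{tr}K^2-1}M\le\frac JM,$$

where the sum is over the support of $\pi_k$. Apply case 1 of Theorem 2 with $P=J$ and $a=1$. □

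**Proof of Corollary 7.** Choose a constant $R$ with $TD^2/R\le cd/5$, and split the observation into $I=R$ increments as in Example 2. The proof of Theorem 3 applies with $b=1$. It calls amortizers only at the fixed times $T/R,\dots,(R-1)T/R$. Averaging over the simulated bridge cannot increase the expected total variation error. □

**Proof of Corollary 8.** Take $\pi_0$ uniform and $\phi(x)=d^{-(p-1)/2}x^{\otimes p}$. Then $|\phi(x)|^2=d$, and the posterior given $y_t$ is $\mu_{\sqrt t}$ with tensor $\mathbf J=y_t/\sqrt t$.

The likelihood ratio of this tensor against a standard Gaussian one has second moment $\mathbb E\exp(td\,q^p)$. Here $q=\langle x,x'\rangle/d$ for independent uniform $x,x'$. For $p\ge3$, we have $d\,q^p\to0$ in probability.

For $t<1/2$, these exponentials are uniformly integrable. Indeed, $q^p\le q^2$, and $\mathbb E\exp(t'd\,q^2)\le(1-2t')^{-1/2}$ for $t<t'<1/2$. The second moment therefore tends to one, and the two laws of the tensor are at total variation distance $o(1)$.

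Both the hypothesis and the conclusion transfer between these laws. Corollary 7 with $T=\beta^2$ finishes the proof. □

**Proof of Corollary 9.** The bits of $y$ form an instance of Example 1 with $\lambda=\log2$ and $\Lambda=O(d)$. If the family were subexponential with anchors, Theorem 3 would sample $\pi_I$ in time $e^{cd}$ with expected error $o(1)$. Such a sample is a preimage of $y$ with probability $1-o(1)$, contradicting the hypothesis. □
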